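# Smoothed Conditioning and Logarithmically Many Major Iterations for MINLP with Separable Non-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SC-MINLP algorithm of D'Ambrosio, Lee and Wächter treats separable non-convexity by alternating convex MINLP relaxations with local NLP solves. Its authors proved convergence in the limit and observed that a handful of major iterations usually suffices. We prove a guarantee of this kind under random perturbation, for a variant with a different refinement rule.

Take any feasible, bounded instance with $n$ variables and $m$ inequalities whose functions have Lipschitz Hessians. Add independent uniform noise from $[0,\sigma]$ to the costs and right-hand sides, including the bounds on continuous variables. With probability at least $1-\delta$, the global minimizer of the perturbed instance is found and certified with zero gap by $\lfloor\log_2 m\rfloor+2$ exactly solved convex MINLPs and one quadratically convergent run of Newton's method. The number of added breakpoints is polynomial in $n$, $m$, $1/\sigma$, $1/\delta$ and a bound on the data. It does not depend on any tolerance.

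The main step does not use separability. With the same probability, the global minimizer satisfies linear independence, strict complementarity and second-order sufficiency, all with inverse quasi-polynomial margins. In this model, global optimization to inverse quasi-polynomial accuracy therefore already reaches the region where Newton's method converges to the global minimizer.

**Key words.** mixed-integer nonlinear programming, global optimization, smoothed analysis, condition number, separable

**AMS(MOS) subject classifications.** 90C11, 90C26, 90C31, 90C60

## 1. Introduction.

D'Ambrosio, Lee and Wächter [7] proposed a way to solve non-convex MINLPs with software built for convex ones. When the non-convexity is a sum of univariate terms, they keep the convex pieces of each term and replace the concave pieces by secants. The resulting convex MINLP gives a lower bound and a starting point for a local NLP solver. Breakpoints are then added, and the process repeats. Other adaptive schemes of this type appear in [5, 11].

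The theorem in [7] says that limit points are globally optimal. The experiments suggest much more: few relaxations are needed, and the local solver often reaches the optimum early. We ask how much global work is needed before a local method can finish the job.

This is a question about conditioning, and in the worst case the conditioning is very bad. The constraints $x_1\ge 1/2$, $x_{j+1}\ge x_j^2$ and $x_n\ge0$ already produce a doubly exponentially small slack. With arbitrary smooth data there is no bound at all. We therefore follow the smoothed analysis of Spielman and Teng [14] and perturb the data slightly.

Spingarn and Rockafellar [15] showed that the standard regularity conditions hold for almost all costs and right-hand sides. Their argument uses Sard's theorem and gives no margins. A direct quantitative version loses a factor for every variable and constraint, so it gives only exponentially small margins. Polynomial smoothed bounds are known for linear programs [9] and for integer linear programs [3, 12]. Recent work [6] studies classical methods of continuous optimization on perturbed functions. To our knowledge, no margin better than exponential was known for the global minimizer of a general non-convex NLP or MINLP.

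Our main result, Theorem 2.3, gives margins $P^{-O(\log m)}$, where $P$ is polynomial in the parameters of the instance. No constraint qualification is assumed, and the number of local minimizers is unrestricted. The proof counts the small slacks and the small singular values of the active Jacobian at the global minimizer. If at most $K$ of them lie below a given scale, then Sard's argument can be carried out in $O(K)$ dimensions. It follows that, with high probability, at most $K/2$ lie below a polynomially smaller scale. After logarithmically many steps, none remain.

In §2 we describe the algorithm, state the conditioning theorem and derive its consequences. The conditioning theorem is proved in §3. In §4 we discuss the limits of the results.

## 2. The framework.

We consider

$$
\begin{array}{l}
\min\ c^\top x\\
\quad\text{subject to}\\
G_i(x):=r_i(x)+\sum_{k\in H(i)}g_{ik}(x_k)\le b_i\,,\quad i=1,\dots,m\,;\\
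x\in X:=\{x\in[0,L]^n:\ x_I\in\mathcal Z\}\,.
\end{array}\tag{$\mathcal P$}
$$

The $r_i$ are convex, and $H(i)$ may be empty. The set $\mathcal Z$ consists of the integer vectors satisfying given linear constraints, which are not perturbed. We write $C$ for the set of indices of the continuous variables and $|\cdot|$ for the Euclidean or spectral norm. The violation at $x$ is
$$V_b(x):=\max\{0,\ \max_i\,(G_i(x)-b_i)\}.$$

We make the following assumptions, with $L\ge2$ and $0<\sigma\le1$.

**A1.** On $[0,L]^n$ we have $|\nabla G_i|\le L$ and $|\nabla^2G_i|\le L$, and $\nabla^2G_i$ is $L$-Lipschitz. Each $g_{ik}$ satisfies $|g_{ik}''|\le L$ and has finitely many intervals of convexity and concavity, which are given.

**A2.** The nominal data $(\bar c,\bar b)$ satisfy $|\bar c_j|\le L$ and define a feasible problem. Every $x\in X$ with $V_{\bar b}(x)\le1$ has its continuous coordinates in $[1,L-1]$.

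**A3.** The actual data $\omega=(c,b)$ are uniformly distributed on $\Omega:=(\bar c,\bar b)+[0,\sigma]^{n+m}$.

The second part of A2 is arranged by listing the bounds on continuous variables among the $m$ inequalities, translating, and taking a slightly larger box. These bounds are then perturbed too. An equation written as two inequalities becomes a thin slab.

Any $G_i$ with the derivative bounds in A1 has the required separable form: take $r_i=G_i+L|x|^2/2$ and $g_{ik}=-Lx_k^2/2$.

Fix $\delta\in(0,1)$ and put
$$
p:=\frac{100\,nmL}{\sigma\delta},\qquad P:=p^7,\qquad \tau:=\lfloor\log_2m\rfloor+1,\qquad s_*:=P^{-100\tau}.
$$
We often absorb factors such as $2\sqrt m\,L$ into one power of $P$. As in [7], subproblems are regarded as solved exactly.

### 2.1. The convex MINLP relaxation $\mathcal Q$.

For each variable $x_k$ we keep a finite set $B_k\subset[0,L]$. On each concave interval of $g_{ik}$, we replace the function by its piecewise-linear interpolant at the ends of the interval and at the points of $B_k$ inside it. On convex intervals we leave it unchanged. By [7, §2.1], the result can be written as a convex MINLP $\mathcal Q$, which is a relaxation of $\mathcal P$.

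The interpolation error on an interval of length $h$ is at most $Lh^2/8$. Suppose that $x$ is feasible for $\mathcal Q$ and that each $x_k$ lies between two points of $B_k$ at distance at most $h$. Then
$$V_b(x)\le nLh^2/8.\tag{2.1}$$

### 2.2. The NLP restriction $\mathcal R$.

The restriction $\mathcal R$ is obtained by fixing $x_I$. For a set $A$ of constraints, let $J_A(x)$ be the Jacobian of $G_A$ in the continuous variables. Let $W(x,\lambda)$ be the Hessian of $\lambda^\top G_A$ in those variables.

Let $0<s\le1$. We call a feasible point $x$ with $G_A(x)=b_A$ **$s$-regular** for $A$ if there is a $\lambda\in\mathbb R^A$ such that
$$
\begin{gathered}
c_C+J_A(x)^\top\lambda=0,\qquad \lambda_i\ge 1/P\ \ (i\in A),\qquad \textstyle\sum_i\lambda_i\le P,\\
w^\top W(x,\lambda)\,w\ge 2|w|^2/P\quad\text{for all }w\in\ker J_A(x),
\end{gathered}\tag{2.2}
$$
and if $|J_A(x)^\top y|\ge s|y|$ for all $y\in\mathbb R^A$.

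The next two lemmas are standard facts with their constants made explicit. The first provides an exclusion region, as in [13].

**Lemma 2.1.** *Let $\bar x$ be $s$-regular for $A$. Every feasible $x$ with $0<|x-\bar x|\le s/P^5$ satisfies $c^\top x>c^\top\bar x$.*

*Proof.* The two points have the same integer part. Put $d:=(x-\bar x)_C$ and $z:=b_A-G_A(x)\ge0$. Write $d=w+u$, where $w\in\ker J_A(\bar x)$ and $u$ is orthogonal to this kernel. Taylor's formula gives $s|u|\le|z|+P|d|^2$ and
$$c_C^\top d\ \ge\ \lambda^\top z+\tfrac12d^\top Wd-P^2|d|^3 .$$
Since $|W|\le PL$, (2.2) gives $\frac12d^\top Wd\ge|d|^2/P-P^2|u||d|$. Hence
$$
c_C^\top d\ \ge\ |z|\Big(\frac1P-\frac{P^2|d|}{s}\Big)+|d|^2\Big(\frac1P-\frac{P^3|d|}{s}-P^2|d|\Big)>0.\qquad\square
$$

Our **local solve** from a point $x\in X$ fixes $x_I$ and sets $A:=\{i: b_i-G_i(x)\le s_*^2/2\}$. It chooses $\lambda$ to minimize $|c_C+J_A(x)^\top\lambda|$. It then applies Newton's method, starting at $(x_C,\lambda)$, to
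$$F(x_C,\lambda):=\big(c_C+J_A(x)^\top\lambda,\ G_A(x)-b_A\big)=0 .$$

**Lemma 2.2.** *Let $x^*$ be $s_*$-regular for its active set, and let every inactive constraint have slack greater than $s_*^2$. If $x\in X$ and $|x-x^*|\le s_*^3/P^{12}$, then the local solve from $x$ converges to $x^*$. The error after $j$ steps is at most $2^{-2^j}$.*

*Proof.* Write $s=s_*$. The integer parts agree. Since $L|x-x^*|<s^2/2$, the set $A$ is the active set of $x^*$.

Let $\lambda^*$ be the multiplier at $x^*$. The singular values of $J_A(x)$ are at least $s/2$, and $|c_C+J_A(x)^\top\lambda^*|\le P^2|x-x^*|$. So the starting pair is within $3s^2/P^{10}$ of $(x_C^*,\lambda^*)$.

Next we bound the inverse of $F'$ at the solution. Suppose $|(Wd+J_A^\top y,\ J_Ad)|=1$, and split $d=w+u$ as above. In turn we obtain
$$|u|\le 1/s,\qquad |w|\le \tfrac P2(1+P^2|u|)\le P^3/s,\qquad |y|\le(1+P^2|d|)/s\le3P^5/s^2.$$
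Thus the inverse has norm at most $\beta:=P^6/s^2$. On the unit ball about the solution, $F'$ is Lipschitz with constant $\gamma:=P^2$.

By the local convergence theorem [8, Theorem 5.2.1], the errors of Newton's method satisfy $e_{j+1}\le\beta\gamma e_j^2$ whenever $e_0\le1/(2\beta\gamma)$. This condition holds here. $\square$

### 2.3. The refinement rule.

Where [7] adds a breakpoint at the last solution, we add a grid around it. Shrinking grids are familiar from separable convex optimization [10]. We keep the whole domain and all earlier breakpoints, so $\mathcal Q$ is a valid relaxation for every $\omega$.

Choose $\kappa\ge2$, and put $R_t:=L\kappa^{-t}$ and $x^0:=0$. At iteration $t\ge1$, we add to each $B_k$ an equally spaced grid on
$$[x_k^{t-1}-2R_{t-1},\ x_k^{t-1}+2R_{t-1}]\cap[0,L].$$
The grid includes the endpoints and has spacing at most $R_t/P^2$. It needs at most $4\kappa P^2+2$ points.

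### 2.4. The algorithm.

**Algorithm 1.** Choose $\kappa\ge2$ and an integer $T$ with $\kappa^T\ge P^{313\tau}$. Start with empty sets $B_k$.

1. For $t=1,\dots,T$, refine as in §2.3 and solve $\mathcal Q$ to obtain $x^t$.
2. Run the local solve from $x^T$, and let $\bar x$ be its limit.
3. Check that $\bar x$ is feasible and $s_*$-regular for the set $A$ used in Step 2.
4. Check that $\max\{\|x-\bar x\|_\infty:\ x\text{ feasible for }\mathcal Q,\ c^\top x\le c^\top\bar x\}\le R_T$.
5. Return $\bar x$ if both checks succeed.

Step 4 is one convex MINLP, with $2n$ additional binary variables that select a coordinate and a sign. The run counts as a failure if the local solve has no limit or a check fails.

### 2.5. Convergence analysis.

**Theorem 2.3.** *Under A1–A3, with probability at least $1-\delta$, problem $\mathcal P$ has a unique global minimizer $x^*$, and:*

*(i) $c^\top(x-x^*)+P\,V_b(x)\ge|x-x^*|^2/P$ for all $x\in X$;*

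*(ii) $x^*$ is $s_*$-regular for its active set;*

*(iii) every inactive constraint has slack greater than $s_*^2$ at $x^*$.*

The proof is given in §3. It uses only the bounds on the $G_i$, and not their separable form.

**Theorem 2.4.** *Under A1–A3, any point returned by Algorithm 1 is the unique global minimizer of the perturbed problem. A point is returned with probability at least $1-\delta$. In particular, either of the following suffices, together with the local solve and the convex MINLP of Step 4:*

*(a) $\lfloor\log_2m\rfloor+1$ relaxations, with $P^{O(1)}$ added breakpoints;*

*(b) one relaxation, with $P^{O(\tau)}$ added breakpoints.*

*Proof.* The choice of $T$ gives $\sqrt n\,R_T\le s_*^3/P^{12}$. Suppose that $\bar x$ is returned. By Step 4, every feasible $x$ with $c^\top x\le c^\top\bar x$ is within this distance of $\bar x$. Lemma 2.1 then gives $x=\bar x$.

Now assume the conclusions of Theorem 2.3. We claim that at iteration $t$,
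$$x\text{ feasible for }\mathcal Q\ \text{ and }\ c^\top x\le c^\top x^*\quad\Longrightarrow\quad\|x-x^*\|_\infty\le R_t.\tag{2.3}$$
Because $\mathcal Q$ is a relaxation, (2.3) applies in particular to $x^t$. Also $\|x^0-x^*\|_\infty\le R_0$.

We argue by induction on $t$. Suppose that $x$ violates (2.3), and put $d:=\|x-x^*\|_\infty$. Choose $j\in\{1,\dots,t\}$ with $R_j<d\le R_{j-1}$. By induction, $\|x-x^{j-1}\|_\infty\le2R_{j-1}$. Hence each $x_k$ lies in the interval gridded at iteration $j$, where the spacing is less than $d/P^2$. By (i) and (2.1),
$$d^2/P\ \le\ P\,V_b(x)\ \le\ nL\,d^2/(8P^3),$$
which is impossible. This proves (2.3).

Lemma 2.2 now gives $\bar x=x^*$. Step 3 succeeds by (ii), and Step 4 succeeds by (2.3). For (a), take $\kappa=P^{313}$ and $T=\tau$. For (b), take $\kappa=P^{313\tau}$ and $T=1$. $\square$

The starting point for the local solve may also come from any other global method.

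**Corollary 2.5.** *Assume A1–A3, and put $\varepsilon_0:=P^{-600\tau-27}$. With probability at least $1-\delta$, the following holds for every $x\in X$ with $V_b(x)\le\varepsilon_0$ and $c^\top x\le\operatorname{val}(\mathcal P)+\varepsilon_0$. The integer part of $x$ is optimal, and $j$ steps of the local solve from $x$ give the global minimizer to within $2^{-2^j}$.*

*Proof.* By Theorem 2.3(i), $|x-x^*|^2\le P^3\varepsilon_0=(s_*^3/P^{12})^2$. Apply Lemma 2.2. $\square$

Suppose that a class of instances can be solved to feasibility and optimality tolerance $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. Under A1–A3, it can then be solved to any accuracy $\varepsilon$, with probability $1-\delta$, in quasi-polynomial time plus $O(\log\log(1/\varepsilon))$ Newton steps. This is a nonlinear counterpart of the passage from pseudo-polynomial to smoothed polynomial time in [3, 12].

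## 3. Conditioning of the global minimizer.

### 3.1. Global growth.

We call $\omega\in\Omega$ **good** if there is a feasible point $x^*$, with active set $A$, such that for all $x\in X$ and $i\in A$,
$$c^\top(x-x^*)+P\,V_b(x)\ \ge\ |x-x^*|^2/P,\tag{3.1}$$
$$c^\top(x-x^*)+P\,V_b(x)\ \ge\ (b_i-G_i(x))/P.\tag{3.2}$$
By (3.1), $x^*$ is then the unique global minimizer.

Inequality (3.1) is a continuous form of the winner gap of [3]. To obtain (3.2) we shift the cost vector along a constraint normal. This device is used for linear programs in [1, 2].

We need the Hardy–Littlewood maximal inequality. For a finite measure $\nu$ on $\mathbb R$, the set
$$\{y:\ \nu([y-h,y+h])>\Lambda h\text{ for some }h>0\}$$
has Lebesgue measure at most $6\nu(\mathbb R)/\Lambda$.

**Lemma 3.1.** *The instance is good with probability at least $1-\delta/2$.*

*Proof.* *Exact penalty.* Let $v(c,b)$ be the optimal value, and let $\mathbf 1$ be the all-ones vector. For $b\ge\bar b$, the function $\theta\mapsto v(c,b+\theta\mathbf 1)$ is non-increasing and right-continuous on $[0,\infty)$. Its total decrease is at most $2nL^2$.

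The cube of right-hand sides is covered by the rays in direction $\mathbf 1$ that start on its $m$ lower faces. Apply the maximal inequality on each ray with $\Lambda=p^4$. Outside an event of probability at most $12mnL^2/(\sigma p^4)\le p^{-2}$, we get
$$v(c,b+\theta\mathbf 1)\ge v(c,b)-p^4\theta\quad\text{for all }\theta\ge0 .$$
In that case every global minimizer $x^*$ also minimizes $f(x):=c^\top x+p^4V_b(x)$ over $X$.

*Quadratic growth.* Fix $b$, and let $\psi(c):=\min_Xf$. As a function of $c_k\in\mathbb R$, $\psi$ is concave with slopes in $[0,L]$. Apply the maximal inequality to minus its second derivative, with $\Lambda=p^3$. Outside an event of probability at most $6nL/(\sigma p^3)\le p^{-2}$, every minimizer $x^*$ of $f$ satisfies
$$\psi(c+he_k)\ge\psi(c)+hx_k^*-p^3h^2/2\quad\text{for all }k\text{ and all }h\in\mathbb R.$$
The left side is at most $f(x)+hx_k$. Taking $h=(x_k^*-x_k)/p^3$ gives $f(x)-\psi(c)\ge(x_k-x_k^*)^2/(2p^3)$. We average this over $k$.

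Let $\Omega_0$ be the set of $\omega\in\Omega$ for which some feasible $x^*$ satisfies
$$c^\top(x-x^*)+p^4V_b(x)\ge p^{-4}|x-x^*|^2\quad\text{for all }x\in X.\tag{3.3}$$
We have shown that $\Pr(\Omega_0)\ge1-2p^{-2}$. The set $\Omega_0$ is compact, and $x^*$ is continuous on it.

*Active constraints.* Fix $i$, and let $S\subset\Omega_0$ be the set on which constraint $i$ is active at $x^*$. On $S$ define
$$\Theta(c,b):=\big(c-\nabla G_i(x^*)/P,\ b\big).$$
If $(c',b)=\Theta(c,b)$, then Taylor's formula and (3.3) give
$$c'^\top(x-x^*)+p^4V_b(x)\ \ge\ (b_i-G_i(x))/P+\tfrac12p^{-4}|x-x^*|^2 .$$
So $x^*$ is also the unique minimizer for $(c',b)$. It follows that $S':=\Theta(S)\cap\Omega_0$ is contained in $S$, and that (3.2) holds on $S'$ for this $i$.

For fixed $b$, adding (3.3) for two cost vectors shows that $x^*$ is $p^4$-Lipschitz in $c$ on $\Omega_0$. Thus $\Theta$ multiplies distances between cost vectors by at least $1-Lp^{-3}$. By Fubini's theorem,
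$$\operatorname{vol}\Theta(S)\ge(1-Lp^{-3})^n\operatorname{vol}S\ge(1-p^{-2})\operatorname{vol}S .$$
The part of $\Theta(S)$ outside $\Omega$ has relative volume at most $(1+2L/(P\sigma))^n-1\le p^{-2}$. The part in $\Omega\setminus\Omega_0$ has relative volume at most $2p^{-2}$. Therefore $\Pr(S\setminus S')\le4p^{-2}$.

Summing over $i$, the instance fails to be good with probability at most $(2+4m)p^{-2}\le\delta/2$. $\square$

**Lemma 3.2.** *For almost every good $\omega$, the matrix $J_A(x^*)$ has full row rank and (2.2) holds at $x^*$.*

*Proof.* Fix the integer part at $x_I^*$. By (3.1), the pair $(x^*,0)$ minimizes $c^\top x+Py$ subject to $G(x)\le b+y\mathbf 1$ and $y\ge0$. By A2, the box constraints are inactive. Increasing $y$ makes all constraints strict, so the Mangasarian–Fromovitz condition holds. Hence there is a $\lambda\ge0$ with $c_C+J_A(x^*)^\top\lambda=0$ and $\sum_i\lambda_i\le P$.

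For each integer part and each $A$, consider the map
$$(x_C,\lambda,z)\ \mapsto\ \big(-J_A(x)^\top\lambda,\ G_A(x),\ G_{A^c}(x)+z\big).$$
It is a $C^1$ map between spaces of equal dimension. If $J_A(x^*)$ lacks full row rank, then $(c_C,b)$ is a critical value. By Sard's theorem this has probability zero, as in [15].

Assume full row rank. For $i\in A$ there is a smooth feasible curve from $x^*$ with $G_A(x(\theta))=b_A-\theta e_i$. The objective has derivative $\lambda_i$ along it, so (3.2) gives $\lambda_i\ge1/P$.

For $w\in\ker J_A(x^*)$ there is a feasible curve with tangent $w$ on which $G_A=b_A$. Along it the objective increases by $\frac12\theta^2w^\top Ww+o(\theta^2)$. So (3.1) gives the last part of (2.2). $\square$

From now on, "good" also excludes the null set in Lemma 3.2.

**Lemma 3.3.** *Let $\omega,\omega'$ be good, with minimizers $x,x'$. Suppose that $|c-c'|\le\rho$ and $\|b-b'\|_\infty\le\rho^2$. Then $|x-x'|\le2P\rho$. Moreover, each constraint active for $\omega$ has slack at most $5P^2\rho^2$ for $\omega'$.*

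*Proof.* Both $V_b(x')$ and $V_{b'}(x)$ are at most $\rho^2$. By (3.1), each of the numbers
$$c^\top(x'-x)+P\rho^2,\qquad c'^\top(x-x')+P\rho^2$$
is at least $|x-x'|^2/P$. Their sum is at most $\rho|x-x'|+2P\rho^2$. This forces $|x-x'|\le2P\rho$, and then each number is at most $4P\rho^2$.

If $i$ is active for $\omega$, (3.2) now gives $b_i-G_i(x')\le4P^2\rho^2$. Replacing $b_i$ by $b_i'$ adds at most $\rho^2$. $\square$

### 3.2. Halving the degeneracy.

For good $\omega$ and $0<s\le1$, define
$$D_\omega(s):=\#\{i\notin A:\ b_i-G_i(x^*)\le s^2\}+\#\{\text{singular values of }J_A(x^*)\text{ that are}\le s\}.$$
The $|A|$ singular values are counted with multiplicity, so $D_\omega(s)\le m$.

**Lemma 3.4.** *Let $\eta:=P^{-100}$. For every $0<s\le1$ and every integer $K\ge1$, the event*
$$E:=\{\omega\text{ good}:\ D_\omega(s)\le K,\ \ D_\omega(\eta s)>K/2\}$$
*has probability at most $P^{-2K}$.*

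*Proof.* Put $\rho:=s/P^6$. Partition $\Omega$ into boxes whose $c$-sides have length in $[\rho/(2n),\rho/n]$ and whose $b$-sides have length in $[\rho^2/2,\rho^2]$. It suffices to bound the relative volume of $E$ in one box.

Lemma 3.3 applies to any two points of $E$ in the box. In particular, their minimizers have the same integer part, and we omit it from the notation. All sets below are Borel sets or Borel images of Borel sets, and hence Lebesgue measurable.

*Step 1: fixing the constraints.* Let $A,A'$ be the active sets at two points of $E$ in the box. Since $5P^2\rho^2\le s^2$, Lemma 3.3 gives $|A\setminus A'|\le K$ and $|A'\setminus A|\le K$. So at most $(m+1)^{2K}$ active sets occur.

Let $N$ be the set of inactive constraints with slack at most $(\eta s)^2$. Then $|N|\le K$. Grouping the points by $(A,N)$ gives at most $P^{3K}$ classes. Fix one class, and write $J=J_A$.

Choose a reference point in the class, and mark its data with hats. The singular value decomposition of $\hat J:=J(\hat x)$ gives orthogonal splittings
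$$\mathbb R^C=U_0\oplus U_1\oplus U_2,\qquad\mathbb R^A=Y_1\oplus Y_2 .$$
Here $U_0=\ker\hat J$. The map $\hat J$ sends $U_1$ onto $Y_1$ with singular values at most $s$, and $U_2$ onto $Y_2$ with singular values greater than $s$. With $q:=\dim U_1=\dim Y_1$, we have $q+|N|\le K$.

All minimizers in the class lie within $2P\rho$ of $\hat x$. On this ball,
$$|J(x)-\hat J|\le2\sqrt m\,LP\rho\le s/P^4.\tag{3.4}$$

*Step 2: nearly fixing the multipliers.* For a point of the class, stationarity gives
$$\hat J^\top(\lambda-\hat\lambda)=-(c-\hat c)_C-(J(x)-\hat J)^\top\lambda .$$
The right side has norm at most $2s/P^3$. Hence the $Y_2$-component of $\lambda-\hat\lambda$ has norm at most $2P^{-3}$.

The $Y_1$-component of $\lambda$ has norm at most $P$. Partition its range into cubes of side $P^{-3}$. This divides the class into at most $P^{5K}$ subclasses, in each of which any two multipliers differ by at most $P^{-2}$.

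Fix a subclass. Choose a new reference point inside it, and redefine the splittings and $q$ accordingly. The bounds $q+|N|\le K$ and (3.4) still hold. For any multiplier $\lambda$ of the subclass and any $x$ within $2P\rho$ of $\hat x$,
$$|W(x,\lambda)-W(\hat x,\hat\lambda)|\le\sqrt m\,LP^{-2}+2LP^2\rho\le1/P .$$
By (2.2) at the reference point, it follows that
$$w^\top W(x,\lambda)\,w\ge|w|^2/P\quad\text{for all }w\in U_0.\tag{3.5}$$

*Step 3: reducing the dimension.* A *slice* is an affine subspace of data along which only three things vary: the $U_1$-component of $c_C$, the $Y_1$-component of $b_A$, and $b_N$. Its dimension is $2q+|N|\le2K$.

Take two points of the subclass in the same slice, with solutions $(x,\lambda)$ and $(x',\lambda')$. Denote differences by $\Delta$. Subtracting their optimality conditions gives
$$-\Delta c_C=J(x')^\top\Delta\lambda+\overline W\Delta x,\qquad \Delta b_A=\overline J\,\Delta x.\tag{3.6}$$
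Here $\overline W$ and $\overline J$ are the averages of $W(\cdot,\lambda)$ and $J$ on the segment from $x$ to $x'$. They satisfy (3.5) and (3.4) respectively, and $|\overline W|\le P^2$.

Write $\Delta x=u_0+u_1+u_2$ and $\Delta\lambda=y_1+y_2$ according to the splittings. Put
$$\alpha:=|\Delta x|,\qquad\ell:=s|\Delta\lambda|,\qquad d:=|u_1|+s|y_1| .$$
Recall that $\Delta c_C\in U_1$ and $\Delta b_A\in Y_1$. Project the second equation of (3.6) onto $Y_2$, project the first onto $U_2$, and take the inner product of the first with $u_0$. These operations give, respectively,
$$|u_2|\le P^{-4}\alpha,\qquad s|y_2|\le P^{-4}\ell+P^2\alpha,\qquad |u_0|/P\le P^{-4}\ell+P^2(|u_1|+|u_2|).$$
The middle inequality yields $\ell\le2d+2P^2\alpha$. The other two then yield
$$\alpha\le2P^3(d+P^{-4}\alpha)+P^{-3}\ell\le3P^3d+4\alpha/P .$$
Consequently
$$\alpha\le4P^3d,\qquad\ell\le9P^5d.\tag{3.7}$$
Projecting the equations (3.6) onto $U_1$ and $Y_1$, we also get
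$$|\Delta c_C|\le2\ell+P^2\alpha\le22P^5d,\qquad|\Delta b_A|\le2s\alpha\le8P^3sd.\tag{3.8}$$

Let $\pi$ denote orthogonal projection, and associate with each point the $2q$-dimensional vector
$$\zeta:=(\pi_{U_1}x/s,\ \pi_{Y_1}\lambda).$$
Let $\Sigma$ be the set of values that $\zeta$ takes on the part of the subclass in our slice. Its diameter is at most $1$, so its volume is at most $1$.

We have $d\le2s|\Delta\zeta|$. By (3.7) and (3.8), $\zeta$ therefore determines $x$, $\lambda$, $c$ and $b_A$, and the map
$$\Psi(\zeta):=(\pi_{U_1}c_C/s,\ \pi_{Y_1}b_A/s^2)$$
is $P^6$-Lipschitz on $\Sigma$.

*Step 4: the volume in a slice.* Extend $\Psi$ to a Lipschitz map on $\mathbb R^{2q}$. Almost every $\zeta\in\Sigma$ is a density point of $\Sigma$ at which the extension is differentiable. At such a point every direction is a limit of secant directions in $\Sigma$, so our estimates pass to the derivative. In particular $|\Psi'(\zeta)|\le P^6$.

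Let $x$ correspond to $\zeta$, and let $q'$ be the number of singular values of $J(x)$ that are at most $\eta s$. By the definition of $E$, we have $q'+|N|>K/2$.

Let $y$ be a unit vector in the span of the corresponding left singular vectors. By (3.4),
$$s|\pi_{Y_2}y|\le|\hat J^\top y|\le(\eta+P^{-4})s ,$$
so $|\pi_{Y_1}y|\ge1/2$. Taylor's formula and (3.7) give
$$\frac{|(\pi_{Y_1}y)^\top\Delta b_A|}{s^2}=\frac{|y^\top\Delta b_A|}{s^2}\le\frac{\eta s\alpha+P\alpha^2}{s^2}\le8P^3\eta|\Delta\zeta|+64P^7|\Delta\zeta|^2 .$$
Thus $\Psi'(\zeta)^\top$ has norm at most $16P^3\eta\le P^6\eta$ on a subspace of dimension $q'$. It follows that
$$|\det\Psi'(\zeta)|\le P^{12q}\eta^{q'}\le P^{12K}\eta^{K/2-|N|}.$$

We now measure volumes in the scaled coordinates $(c/s,\ b/s^2)$. Given $\zeta$, the vector $b_N$ lies in $G_N(x)+[0,(\eta s)^2]^N$, a set of scaled volume $\eta^{2|N|}$. By Fubini's theorem and the area formula for Lipschitz maps, the part of the subclass in the slice has volume at most
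$$
\eta^{2|N|}\int\#\big(\Sigma\cap\Psi^{-1}(\xi)\big)\,d\xi\ =\ \eta^{2|N|}\int_\Sigma|\det\Psi'|\ \le\ P^{12K}\eta^{K/2}.\tag{3.9}
$$
If $q=0$, then $q'=0$ and $\Sigma$ has at most one point, so the same bound holds directly.

*Step 5: summing.* In the scaled coordinates, every side of the box is at least $P^{-13}$. Project the box orthogonally along the slices, and let $e\le2K$ be their dimension.

The image is a zonotope. Its volume is the sum of the volumes of the projected parallelotopes spanned by $n+m-e$ of the edge vectors of the box. This sum is at most $\binom{n+m}{e}P^{13e}\le P^{28K}$ times the volume of the box.

Integrate (3.9) over this projection, and add over all classes and subclasses. The relative volume of $E$ in the box is at most
$$P^{3K}\cdot P^{5K}\cdot P^{12K}\cdot P^{28K}\cdot\eta^{K/2}=P^{-2K}.\qquad\square$$

### 3.3. Proof of Theorem 2.3.

Put $s_j:=P^{-100j}$ and $K_j:=\lfloor m/2^j\rfloor$. Every good $\omega$ satisfies $D_\omega(s_0)\le K_0$.

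For $j=0,\dots,\tau-1$, apply Lemma 3.4 with $s=s_j$ and $K=K_j\ge1$. Outside an event of probability at most $P^{-2}$, the inequality $D_\omega(s_j)\le K_j$ implies $D_\omega(s_{j+1})\le K_{j+1}$.

We have $s_\tau=s_*$ and $K_\tau=0$. By Lemma 3.1, with probability at least
$$1-\delta/2-\tau P^{-2}\ge1-\delta,$$
the instance is good and $D_\omega(s_*)=0$. Statement (i) is (3.1). Statements (ii) and (iii) follow from Lemma 3.2 and the definition of $D_\omega$. $\square$

## 4. Conclusions.

Under A1–A3, the global minimizer of a non-convex MINLP is quasi-polynomially well conditioned with high probability. The two solvers used in [7] then have separate tasks. Logarithmically many convex MINLPs locate and certify the minimizer, and all further accuracy comes from the local solver.

The results concern the perturbed instance, and they exclude the functions with kinks that [7] permits. They count convex MINLPs, each of which may be hard to solve. The exponents were chosen to keep the proofs short and are far too large to guide an implementation.

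Two questions remain open. We do not know whether the factor $\log m$ in the exponent of Theorem 2.3 is necessary. If it can be removed, then one relaxation of polynomial size would suffice in Step 1. We also have not shown a comparable iteration bound for the original refinement rule of [7].
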